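# The Price of the Euclidean Projection: Tight Rates for One- and Two-Metric Projected Newton-Krylov Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the metric of the projection matters in a projected Newton-Krylov method. The method PNKH-B of Kan, Wu Fung and Ruthotto and the classical two-metric method can share their active set estimate, search direction and line search, so that they differ only in the projection. We show that this difference is worth a full factor of the condition number $\kappa$ on bound-constrained quadratic programs. With suitably scaled parameters, PNKH-B gains a digit of accuracy every $O(\kappa)$ iterations. The two-metric method with Bertsekas' active set needs $\Theta(\kappa^2)$ iterations per digit in the worst case, even with exact Newton directions. It can therefore be quadratically slower than projected gradient descent. The slowdown occurs with five variables and two Krylov steps. With sixteen variables, it occurs for every line search that attains a fixed fraction of the best possible decrease.

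**Keywords.** projected Newton-Krylov method, two-metric projection, bound-constrained optimization, worst-case complexity

**AMS subject classifications.** 49M15, 65K05, 90C20, 90C60

## 1. Introduction

We compare two projected Newton-Krylov methods on problems of the form

$$
\min_x\ f(x)=\tfrac12x^\top Gx+b^\top x\quad\text{subject to}\quad x\in C=[\underline x,\overline x],\qquad mI\preceq G\preceq LI. \tag{1.1}
$$

Here $m>0$ and the bounds may be infinite. We write $\kappa=L/m$ and $\Delta_k=f(x_k)-\min_Cf$.

Both methods estimate the active set and form a direction $d_k=-\tilde H_k^{-1}\nabla f(x_k)$. This is a truncated Newton step in the inactive variables and a scaled gradient step in the active ones. Their updates are

$$
\text{PNKH-B:}\ \ x_{k+1}=\Pi_{\tilde H_k}(x_k+\mu_kd_k),\qquad\qquad
\text{PNCG:}\ \ x_{k+1}=\Pi_2(x_k+\mu_kd_k), \tag{1.2}
$$

where $\Pi_{\tilde H_k}$ and $\Pi_2$ project onto $C$ in the norm of $\tilde H_k$ and in the Euclidean norm. PNKH-B is the one-metric scheme of Kan, Wu Fung and Ruthotto [6]. PNCG, the projected Newton-CG method, is the two-metric scheme [2, 5] that they use as a benchmark.

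An example in [6] shows that the Euclidean projection can stall when no active set is used. With an active set both schemes converge, and the evidence in [6] for preferring PNKH-B is experimental. This raises a question. *Once the active set has repaired the two-metric scheme, how much can the choice of projection still matter?*

In this paper, we show that the answer is a factor of order $\kappa$. The table gives the worst-case number of iterations needed to reach $\Delta_k\le\mathrm{tol}\cdot\Delta_0$. In it, $l$ is the number of Krylov steps and $\epsilon$ is the fixed margin of the active set. The two scaling parameters in $\tilde H_k$ are set to $L$, and we abbreviate $\Lambda=\log(1/\mathrm{tol})$ and $B=\Delta_0/(m\epsilon^2)$.

| Scheme | Active set | Upper bound | Lower bound |
|---|---|---|---|
| PNKH-B, any $l$ | augmented or boundary | $O(\kappa\Lambda)$ | $\Omega(\kappa\Lambda)$ |
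| PNCG, $l=1$ | augmented | $O(\kappa\Lambda+B)$ | $\Omega(\kappa\Lambda)$ |
| PNCG, $l\ge2$ | augmented | $O(\kappa^2\Lambda+B)$ | $\Omega(\kappa^2\Lambda)$ |
| PNCG, $l\ge3$ | boundary | $O(\kappa\Lambda+B)$ | $\Omega(\kappa^2)$ for $\mathrm{tol}=\frac12$, with $B$ large |

The third row is our main result. With Bertsekas' adaptive margin (uncapped), the term $B$ disappears from that row, and the complexity is $\Theta(\kappa^2\Lambda)$. Projected gradient descent needs only $O(\kappa\Lambda)$ iterations. Exact curvature information can thus make the two-metric scheme much slower than using no curvature at all.

Section 2 reviews earlier work and explains the mechanism on an example. Section 3 defines the schemes. We prove the upper bounds in Section 4 and the lower bounds in Section 5. Section 6 discusses what remains open.

## 2. Related Work

Projected Newton methods can be grouped by how they prevent the projection from spoiling the Newton direction.

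Two-metric schemes go back to Bertsekas [2] and Gafni and Bertsekas [4]. They remove a variable from the Newton system when it is close to a bound and its negative gradient points toward that bound. This gives global convergence, and fast local convergence under strict complementarity. Iteration bounds for nonconvex problems were obtained by Xie and Wright [14] and by Wu and Xie [13]. Kim, Sra and Dhillon [8] also fix those variables on the boundary whose scaled direction points outward. Such variables drive our examples.

A second group begins each iteration with projected gradient steps [10, 11]. One-metric schemes [6, 9] form a third group. Our lower bounds do not concern these two groups.

Our upper bounds use familiar tools: the descent inequality for one-metric steps [6, 9], a comparison with the projected gradient step as in [7], and Bertsekas' observation that short two-metric steps descend. A factor $\kappa^2$ also appears in the textbook analysis of the damped Newton method [3, Section 9.5]. There it accounts for the variation of the Hessian and is absent for quadratics.

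The lower bounds are the main new contribution. They resemble Wolfe's zigzagging [12] and the two-step cycles of steepest descent [1]. We know of no earlier result showing that the two-metric method can need order $\kappa^2$ iterations with a constant, exactly known Hessian.

**Example 2.1.** Let $0<\delta\le\frac12$ and $0<\gamma\le\frac14$. For $y\in\mathbb R$ and $\xi_1,\xi_2,u\ge0$, consider

$$
f=\tfrac12(y+\xi_1-\xi_2)^2+\tfrac\delta2\,(u^2+\xi_1^2+\xi_2^2)+\delta\gamma u(\xi_1+\xi_2). \tag{2.1}
$$

Since $y^2\le3[(y+\xi_1-\xi_2)^2+\xi_1^2+\xi_2^2]$, for all $x\in\mathbb R^4$ we have

$$
4\|x\|^2\ \ge\ 2f\ \ge\ (y+\xi_1-\xi_2)^2+\tfrac\delta2(u^2+\xi_1^2+\xi_2^2)\ \ge\ \tfrac\delta8\|x\|^2. \tag{2.2}
$$

Thus we may take $\kappa=32/\delta$.

Suppose that $\xi_1=\xi_2=0$, that $u>0$ is within the margin, and that $y<-\delta\gamma u$. The gradient suggests increasing $\xi_1$, so $\xi_1$ enters the Newton system. The Newton step, however, makes $\xi_1$ negative and compensates by a long move in $y$. The Euclidean projection cancels the move in $\xi_1$ and keeps the move in $y$.

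For suitable $\gamma$, the line search then cuts the step size to order $\delta$. The shortened step still overshoots in $y$, because the progress in $u$ pays for the overshoot. The process repeats with $\xi_2$ in place of $\xi_1$. Meanwhile $u$ takes gradient steps that are too short by a factor of order $\delta$.

For instance, take $\delta=10^{-3}$ and the orbit of Section 5.1 with $t=2\delta$ and $r=1$. With exact line search, PNCG satisfies $\Delta_k=(1-\delta^2/2)^{2k}\Delta_0$ and needs about $693{,}000$ iterations to halve the error. By Lemma 4.2, projected gradient descent needs fewer than $23{,}000$.

## 3. The Two Schemes

In this section, we specify the iterations (1.2), following [6]. We drop the index $k$ where possible, write $g=\nabla f(x)$, and assume exact arithmetic. Unmarked norms are Euclidean.

### 3.1. Estimates of the Active Set

For a margin $\epsilon_k>0$, the *boundary* and *augmented* index sets are

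$$
\begin{aligned}
\mathcal A^{\rm bound}&=\{i:\ x_i\le\underline x_i+\epsilon_k\ \text{ or }\ x_i\ge\overline x_i-\epsilon_k\},\\
\mathcal A^{\rm aug}&=\{i:\ (x_i\le\underline x_i+\epsilon_k\text{ and }g_i>0)\ \text{ or }\ (x_i\ge\overline x_i-\epsilon_k\text{ and }g_i<0)\}.
\end{aligned}
$$

We denote the chosen set by $\mathcal A$ and its complement, the inactive set, by $\mathcal I$. Put

$$
p=x-\Pi_2(x-g/L),\qquad w=\|p\|.
$$

The *fixed margin* $\epsilon_k=\epsilon$ is used in [6]. The *adaptive margin* $\epsilon_k=\min\{\epsilon,w\}$ is that of [2], and for it we allow $\epsilon=\infty$.

### 3.2. Search Direction and Metric

Run the Lanczos process on $G_{\mathcal{II}}$ from $g_{\mathcal I}$ for $l$ steps, or until it terminates. Let $V$ be the resulting orthonormal basis and let $T=V^\top G_{\mathcal{II}}V$. Given a shift $c>0$ and a scaling $\nu>0$, set

$$
d_{\mathcal I}=-VT^{-1}V^\top g_{\mathcal I},\qquad d_{\mathcal A}=-\frac{g_{\mathcal A}}{\nu},\qquad
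\tilde H=\begin{pmatrix}VTV^\top+c(I-VV^\top)&0\\0&\nu I\end{pmatrix}.
$$

If $g_{\mathcal I}=0$, then $V$ is empty. If $l\ge|\mathcal I|$, then $d_{\mathcal I}=-G_{\mathcal{II}}^{-1}g_{\mathcal I}$ is the exact Newton direction.

Since $g_{\mathcal I}$ lies in the range of $V$ and $mI\preceq T\preceq LI$, we have $\tilde Hd=-g$ and

$$
-g_{\mathcal I}^\top d_{\mathcal I}=d_{\mathcal I}^\top G_{\mathcal{II}}d_{\mathcal I}\ge\max\Big\{m\|d_{\mathcal I}\|^2,\ \frac{\|g_{\mathcal I}\|^2}L\Big\},\qquad \|d_{\mathcal I}\|\le\frac{\|g_{\mathcal I}\|}m. \tag{3.1}
$$

The experiments in [6] choose the scaling by the rule

$$
\nu=\|g_{\mathcal A}\|_\infty/\|d_{\mathcal I}\|_\infty. \tag{3.2}
$$

### 3.3. Line Searches

For either scheme, let $x+s(\mu)$ be the projection of $x+\mu d$, and put $X(\mu)=-g^\top s(\mu)$.

*Armijo backtracking* with parameter $\alpha\in(0,1)$ takes the largest $\mu\in\{1,\frac12,\frac14,\dots\}$ with $f(x+s(\mu))<f(x)-\alpha X(\mu)$. For (1.1), this test is equivalent to

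$$
\tfrac12\,s(\mu)^\top Gs(\mu)<(1-\alpha)X(\mu). \tag{3.3}
$$

For $\theta\in(0,1]$, we call a step size $\mu\in(0,1]$ *$\theta$-efficient* if

$$
f(x)-f(x+s(\mu))\ \ge\ \theta\max_{0\le\mu'\le1}\big[f(x)-f(x+s(\mu'))\big].
$$

*Exact line search* is the case $\theta=1$.

## 4. Proof of the Upper Bounds

In this section, we bound the progress of one iteration from below. We state the theorem first and prove it after three lemmas.

**Theorem 4.1 (Upper Bounds).** *Suppose that $x_k\in C$ is not optimal, that $0<c\le L$ and $m\le\nu\le L$, and that Armijo backtracking is used.*

*(a) For PNKH-B with any $l$ and any index set $\mathcal A$,*
$$
\Delta_k-\Delta_{k+1}\ge\frac{\alpha(1-\alpha)}2\,\frac{\min\{c,\nu\}}L\,\frac{\Delta_k}\kappa .
$$

*(b) For PNCG with any $l$, the augmented index and either margin,*
$$
\Delta_k-\Delta_{k+1}\ge\frac{\alpha(1-\alpha)}{24}\min\Big\{\frac{\Delta_k}{\kappa^2},\ m\epsilon^2\Big\}.
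$$

*(c) For PNCG with the fixed margin, and with either the boundary index or the augmented index and $l=1$,*
$$
\Delta_k-\Delta_{k+1}\ge\frac{\alpha(1-\alpha)}{8}\min\Big\{\frac\nu L\,\frac{\Delta_k}{\kappa},\ m\epsilon^2\Big\}.
$$

For $\theta$-efficient steps, the same bounds hold with an extra factor $\theta$. The second entry of either minimum can be the smaller one in only $O(B)$ iterations. This gives the upper bounds in the table.

The order $\kappa\Lambda$ in its first two rows is attained by $f=\frac m2u^2$ on $u\ge0$, started from $0<u_0\le\epsilon$. With $\nu=L$, both schemes then give $u_{k+1}\ge(1-1/\kappa)u_k$.

**Lemma 4.2 (Optimality Gap).** *Let $x\in C$, $\Delta=f(x)-\min_Cf$ and $\mathcal B=\{i:|p_i|<|g_i|/L\}$. Then*

$$
\frac\Delta\kappa\le g^\top p-\frac L2w^2\qquad\text{and}\qquad \Delta\le\sum_{i\in\mathcal B}g_ip_i+\frac{\kappa L}2w^2. \tag{4.1}
$$

*In particular, the projected gradient step from $x$ to $x-p$ decreases $f$ by at least $\Delta/\kappa$.*

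*Proof.* Let $x+e$ be the minimizer. Strong convexity gives $\Delta\le-g^\top e-\frac m2\|e\|^2$.

The vector $-p$ minimizes $g^\top s+\frac L2\|s\|^2$ over $s\in C-x$. Comparing with $s=e/\kappa$ yields the first inequality. The last claim follows from it and $G\preceq LI$.

For the second inequality, we bound each term $-g_ie_i-\frac m2e_i^2$. If $i\in\mathcal B$, then $|p_i|$ is the distance from $x_i$ to the bound in the direction $-g_i$, so the term is at most $g_ip_i$. Otherwise it is at most $g_i^2/(2m)=\kappa Lp_i^2/2$. ∎

**Lemma 4.3 (One-Metric Steps).** *Under the assumptions of Theorem 4.1, let $\omega=\min\{c,\nu\}$. For PNKH-B and every $\mu\in(0,1]$,*

$$
X(\mu)\ge\frac{\mu\Delta}\kappa\qquad\text{and}\qquad s(\mu)^\top Gs(\mu)\le\frac{2L}\omega\,\mu X(\mu).
$$

*Proof.* Because $\tilde Hd=-g$, the step $s=s(\mu)$ minimizes $\psi(s)=g^\top s+\frac1{2\mu}s^\top\tilde Hs$ over $C-x$. The step $-\mu p$ is feasible and $\tilde H\preceq LI$, so

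$$
X(\mu)\ge-\psi(s)\ge-\psi(-\mu p)\ge\mu\big(g^\top p-\tfrac L2w^2\big)\ge\mu\Delta/\kappa .
$$

Testing the optimality condition for $s$ against the feasible step $0$ gives $s^\top\tilde Hs\le\mu X(\mu)$. Write $s=s_1+s_2$, where $s_1$ is the orthogonal projection of $s$ onto the Krylov subspace. Then $s^\top\tilde Hs\ge s_1^\top Gs_1+\omega\|s_2\|^2$. Hence

$$
s^\top Gs\le2s_1^\top Gs_1+2L\|s_2\|^2\le\frac{2L}\omega s^\top\tilde Hs\le\frac{2L}\omega\mu X(\mu).\qquad∎
$$

For PNCG, we call $\mu\in(0,1]$ *short* if $\|s_{\mathcal I}(\mu)\|_\infty\le\epsilon_k$.

**Lemma 4.4 (Two-Metric Steps).** *Under the assumptions of Theorem 4.1, consider PNCG with either index set. For every $\mu\in(0,1]$, the step $s=s(\mu)$ satisfies*

$$
-g_{\mathcal A}^\top s_{\mathcal A}\ge\max\Big\{\mu\,g_{\mathcal A}^\top p_{\mathcal A},\ \frac\nu\mu\|s_{\mathcal A}\|^2\Big\}. \tag{4.2}
$$

*If $\mu$ is short, then $X(\mu)\ge\mu\Delta/\kappa$ and $s^\top Gs\le\kappa\mu X(\mu)$. In the setting of part (c), a short $\mu$ also satisfies $s^\top Gs\le(2L/\nu)\mu X(\mu)$.*

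*Proof.* For $i\in\mathcal A$, we have $g_is_i\le0$ and $\mu|p_i|\le|s_i|\le\mu|g_i|/\nu$. This proves (4.2).

Let $\mu$ be short, and suppose that an inactive coordinate $i$ is clipped at its lower bound. Then $x_i\le\underline x_i+\epsilon_k$, so inactivity forces $g_i\le0$. Since $s_i\ge\mu d_i$, we get $g_is_i\le\mu g_id_i$. Upper bounds are symmetric, and therefore

$$
-g_{\mathcal I}^\top s_{\mathcal I}\ge-\mu g_{\mathcal I}^\top d_{\mathcal I}.
$$

By (3.1), the right side is at least $\mu g_{\mathcal I}^\top p_{\mathcal I}$. It is also at least $\frac m\mu\|s_{\mathcal I}\|^2$, because $\|s_{\mathcal I}\|\le\mu\|d_{\mathcal I}\|$. Adding (4.2) and using $\nu\ge m$ gives

$$
X(\mu)\ge\mu g^\top p\ge\mu\Delta/\kappa,\qquad s^\top Gs\le L\|s\|^2\le\kappa\mu X(\mu).
$$

In the setting of (c), a short step clips no inactive coordinate. For the boundary index, no such coordinate lies within the margin. For $l=1$, the vector $d_{\mathcal I}$ is a positive multiple of $-g_{\mathcal I}$, so $g_i\le0$ implies $d_i\ge0$, and symmetrically at upper bounds. Thus $s_{\mathcal I}=\mu d_{\mathcal I}$, and

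$$
s^\top Gs\le2\mu^2d_{\mathcal I}^\top G_{\mathcal{II}}d_{\mathcal I}+2L\|s_{\mathcal A}\|^2\le(2L/\nu)\mu X(\mu).\qquad∎
$$

*Proof of Theorem 4.1.* By Lemmas 4.3 and 4.4, all sufficiently small steps satisfy (3.3). Let $\mu$ be the accepted step, and write $s=s(\mu)$ and $X=X(\mu)$. The decrease is at least $\alpha X$. Moreover, either $\mu=1$ or the step $2\mu$ was rejected.

For (a), Lemma 4.3 shows that every step below $(1-\alpha)\omega/L$ passes the test. Hence $\mu\ge(1-\alpha)\omega/(2L)$, and $X\ge\mu\Delta/\kappa$ gives the claim.

For (b) and (c), suppose first that $\|s_{\mathcal I}\|_\infty\le\epsilon_k/2$. Then $\mu$ is short. If $\mu<1$, then $2\mu$ is also short, since $|s_i(2\mu)|\le2|s_i(\mu)|$. Lemma 4.4 now gives $\mu\ge(1-\alpha)/\kappa$ in (b) and $\mu\ge(1-\alpha)\nu/(2L)$ in (c). Both claims follow from $X\ge\mu\Delta/\kappa$.

Suppose instead that $\|s_{\mathcal I}\|_\infty>\epsilon_k/2$. By (3.3),

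$$
X\ge\tfrac m2\|s\|^2\ge m\epsilon_k^2/8. \tag{4.3}
$$

This finishes the proof if $\epsilon_k=\epsilon$.

It remains to treat (b) with $\epsilon_k=w$. In that case $\mathcal B\subseteq\mathcal A$, so $\|g_{\mathcal I}\|\le Lw$ and $\|d_{\mathcal I}\|\le\kappa w$. From $w/2<\|s_{\mathcal I}\|\le\mu\kappa w$, we obtain $\mu>1/(2\kappa)$. By (4.2) and (4.1),

$$
X\ge\mu g_{\mathcal A}^\top p_{\mathcal A}-\|g_{\mathcal I}\|\,\|s_{\mathcal I}\|\ge\mu\big(\Delta-\tfrac32\kappa Lw^2\big).
$$

If $\kappa Lw^2\le\Delta/3$, this gives $X\ge\Delta/(4\kappa)$. Otherwise (4.3) gives $X\ge\Delta/(24\kappa^2)$. ∎

## 5. Worst-Case Instances

We construct three instances, each consisting of a problem (1.1) and a starting point. The first completes Example 2.1, the second works for all efficient line searches at once, and the third treats the boundary index.

**Theorem 5.1 (Lower Bounds).** *Fix $\alpha\in(0,1)$ and $\theta\in(0,1]$. There is a constant $M=M(\alpha,\theta)$ such that the following statements hold for PNCG, for all $m,L$ with $\kappa\ge M$ and every fixed margin $\epsilon>0$.*

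*(a) Use the augmented index and $l\ge2$. Let the line search be exact or Armijo backtracking, and let $\nu$ equal $L$ or follow (3.2). There is an instance with five variables on which*

$$
\Delta_{k+1}\ge\Big(1-\frac M{\kappa^2}\Big)\Delta_k>0\qquad\text{for all }k. \tag{5.1}
$$

*(b) Use the augmented index, $l\ge9$ and any constant $\nu\in(0,L]$. There is an instance with sixteen variables on which (5.1) holds for every sequence of $\theta$-efficient steps, and also for Armijo backtracking.*

*(c) Use the boundary index, $l\ge3$, $\nu=L$ and Armijo backtracking. There is an instance with $O(\kappa^5)$ variables on which $\Delta_k>\Delta_0/2$ for all $k\le\kappa^2/M$.*

*In each case, every $d_{\mathcal I}$ is the exact Newton direction. Parts (a) and (b) also hold for the adaptive margin, with $O(\kappa^2)$ variables.*

Multiplying $f$, $m$, $L$ and $\nu$ by a common factor does not change the iterates. We may therefore normalize $L$ separately in each instance. Throughout, $\delta$ is a constant multiple of $1/\kappa$ and is assumed to be small in terms of $\alpha$ and $\theta$. The optimal value is zero in all three instances.

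### 5.1. Instance 1: A Self-Similar Orbit

**Model Description.** Take the function (2.1) with $L=\nu=4$, and put $\sigma=\delta/4$. We prescribe a step size $t\ge2\delta$ with $t=O(\delta)$, and a fixed number $r\in(0,\frac32]$. The latter will be the ratio of $t$ to the exact step size. Define

$$
q=\frac t{2-t-t\sigma},\qquad \gamma^2=\frac{\delta\sigma\,(1-\sigma t/r)}{(1+q)\big[(1+q)t/r-q\big]}. \tag{5.2}
$$

Then $q>t/2\ge\delta$. As $\delta\to0$,

$$
\gamma^2=(1+o(1))\,\frac{\delta^2}{4t\,(1/r-1/2)}=\Theta(\delta), \tag{5.3}
$$

so $\gamma\le\frac14$ for small $\delta$. We start from $\xi_1=\xi_2=0$, $0<u\le\epsilon$ and $y=-qD$, where $D=\gamma u$.

**Analysis.** At this point,

$$
\partial_{\xi_1}f=D(\delta-q)<0,\qquad\partial_{\xi_2}f=D(\delta+q)>0,\qquad\partial_uf=\delta u>0 .
$$

Hence $\mathcal I=\{y,\xi_1\}$. The unconstrained minimizer over these two variables is $(y,\xi_1)=(D,-D)$. The projection therefore keeps both $\xi_1$ and $\xi_2$ at zero. For $\mu\in[0,1]$, the search arc is the segment

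$$
y(\mu)=D\big(-q+\mu(1+q)\big),\qquad u(\mu)=(1-\mu\sigma)u .
$$

On this segment $f=\frac12y^2+\frac\delta2u^2$. By (5.2), it is minimized at

$$
\mu_*=\frac{\gamma^2q(1+q)+\delta\sigma}{\gamma^2(1+q)^2+\delta\sigma^2}=\frac tr .
$$

For exact line search, take $r=1$. For Armijo backtracking, let $t$ be a power of $\frac12$ and take $r=\frac32(1-\alpha)$. The test (3.3) then reads $\mu<2(1-\alpha)\mu_*=\frac43t$. In both cases the selected step is $t$.

The choice of $q$ gives $y(t)=(1-t\sigma)qD$. Thus the next iterate is $1-t\sigma$ times the image of the current one under the symmetry $(y,\xi_1,\xi_2,u)\mapsto(-y,\xi_2,\xi_1,u)$ of the problem. The calculation repeats, and

$$
\Delta_k=(1-t\delta/4)^{2k}\Delta_0 . \tag{5.4}
$$

*Proof of Theorem 5.1(a).* Let $\delta=64/\kappa$, and let $t$ be the power of $\frac12$ in $[256\delta,512\delta)$. To cover the rule (3.2), we add a variable $\zeta\ge0$, started at zero, and the terms

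$$
\tfrac12\zeta^2+\beta u\zeta,\qquad\beta=4(1+q)\gamma .
$$

By (5.3) and $1/r-1/2\ge1/6$, we have $\delta^2<\beta^2\le\delta/8$ for small $\delta$. Consequently $\zeta^2+2\beta u\zeta\ge\frac12\zeta^2-\frac\delta4u^2$, and the estimates behind (2.2) give $G\succeq\frac\delta{16}I=mI$. The largest eigenvalue of $G$ tends to $3$ as $\delta\to0$, so $G\preceq4I$.

The variable $\zeta$ is active, remains zero and does not affect the others. Its partial derivative $\beta u$ is the largest entry of $g_{\mathcal A}$, while $\|d_{\mathcal I}\|_\infty=(1+q)\gamma u$. Hence (3.2) returns $\nu=4=L$ in every iteration. Now (5.4) proves (5.1). ∎

### 5.2. Instance 2: Arbitrary Efficient Line Searches

A fortunate step size could end the oscillation in Instance 1 by landing on $y=0$. We exclude this by taking $y\in\mathbb R^2$ and arranging that the Newton direction always misses the origin by a definite angle.

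**Model Description.** For $j\in\mathbb Z/6\mathbb Z$, let $e_j\in\mathbb R^2$ be the unit vector at angle $j\cdot60^\circ$. Define

$$
B_j=\begin{pmatrix}e_j&e_{j+1}\end{pmatrix},\qquad W=\begin{pmatrix}1&32\\32&2048\end{pmatrix},\qquad \mathbf 1=\begin{pmatrix}1\\1\end{pmatrix},\qquad W\mathbf 1=\begin{pmatrix}33\\2080\end{pmatrix}.
$$

The variables are $y\in\mathbb R^2$ and $z\in\mathbb R$, which have no bounds, a scalar $u\ge0$, and six pairs $\xi_j\in\mathbb R^2$ with $\xi_j\ge0$. The objective is

$$
f=\tfrac12\Big\|y+\sum_jB_j\xi_j\Big\|^2+\tfrac12(z-u)^2+\tfrac\delta2\Big(u^2+\sum_j\|\xi_j+\gamma u\mathbf 1\|_W^2\Big). \tag{5.5}
$$

The expressions being squared form a unit triangular transformation of the sixteen variables. For $\gamma\le1$, this transformation and its inverse are bounded by absolute constants. Hence $m_0\delta I\preceq G\preceq L_0I$ for $\delta\le1$, with absolute constants $m_0,L_0>0$. We normalize $L=L_0$ and choose

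$$
\delta=\frac{L_0}{m_0\kappa},\qquad R=6\cdot2080,\qquad K=\frac{8\cdot10^4\,(2+L_0)R}\theta,\qquad\gamma^2=\frac\delta K .
$$

**The variables $z$ and $u$.** When all $\xi_j$ vanish, $f=\frac12\|y\|^2+E$, where

$$
E=\tfrac12(z-u)^2+\tfrac{\delta'}2u^2,\qquad\delta'=\delta\,(1+6\gamma^2\mathbf 1^\top W\mathbf 1)\in[\delta,2\delta].
$$

Let $\sigma\in(0,1)$ be the solution of $\frac\sigma{1-\sigma}+\nu\sigma=\delta'$. For small $\delta$, it satisfies $\delta/(2+L_0)\le\sigma\le2\delta$. We consider points with

$$
\xi_j=0\ \text{ for all }j,\qquad0<u\le\epsilon,\qquad u=(1-\sigma)z. \tag{5.6}
$$

At such a point, $\partial_zf=\sigma z$ and $\partial_uf=\nu\sigma u>0$. Thus $u$ is active, and an exact Newton step in $z$ gives $(d_z,d_u)=-\sigma(z,u)$.

Put $D=\gamma u$, $q=y/D$ and $\tau=2\sigma E/D^2$. The number $\tau$ is the same at all points (5.6). Since $\frac\delta2u^2\le E\le2\delta u^2$ there,

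$$
\frac{K\delta}{2+L_0}\le\tau\le8K\delta. \tag{5.7}
$$

**The variables $y$ and $\xi_j$.** At a point (5.6), we have $\nabla_{\xi_j}f=D(B_j^\top q+\delta W\mathbf 1)$. The first variable of pair $j$ is therefore inactive exactly when $-e_j^\top q\ge33\delta$. The second is inactive exactly when $-e_{j+1}^\top q\ge2080\delta$.

Minimize (5.5) over the inactive variables, ignoring their bounds. The free vector $y$ annihilates the first square, so the pairs decouple. The minimizer has $\xi_j=-D\omega_j$, with $\omega_j$ as follows.

| Inactive variables of pair $j$ | neither | first only | second only | both |
|---|---|---|---|---|
| $\omega_j^\top$ | $(0,0)$ | $(33,0)$ | $(0,65/64)$ | $(1,1)$ |

Every inactive component of $\xi_j$ has a negative Newton direction, and every active component has a negative gradient step. The projection thus keeps all $\xi_j$ at zero. The direction in $y$ is

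$$
d_y=D(v-q),\qquad v=\sum_jB_j\omega_j .
$$

**Lemma 5.2 (Oblique Direction).** *Suppose that $\|q\|\ge R\delta$. Let $\hat n=-q/\|q\|$, and let $\hat n_\perp$ be its counterclockwise rotation by $90^\circ$. Then $|\mathcal I|\le9$ and*

$$
\hat n^\top v\ge1,\qquad\hat n_\perp^\top v\ge1,\qquad\|v\|\le198 .
$$

*Proof.* Let $\phi_j\in(-180^\circ,180^\circ]$ be the angle from $\hat n$ to $e_j$. Put $\psi_1=\arccos(33\delta/\|q\|)$ and $\psi_2=\arccos(2080\delta/\|q\|)$. Since $2080\delta/\|q\|\le\frac16<\cos80^\circ$,

$$
80^\circ<\psi_2<\psi_1<90^\circ .
$$

The first variable of pair $j$ is inactive exactly when $|\phi_j|\le\psi_1$, and the second exactly when $|\phi_{j+1}|\le\psi_2$. An open half-plane contains at most three of the $e_j$. Hence at most six of these variables are inactive, and counting $y$ and $z$ gives $|\mathcal I|\le9$.

Each inactive variable in a pair contributes a positive amount to $\hat n^\top v$. Some $j$ has $|\phi_j|\le30^\circ$. Both variables attached to this $e_j$ are inactive and have weight at least one. Thus $\hat n^\top v\ge2\cos30^\circ\ge1$.

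Pair $j$ is of the type "first only" exactly when $\phi_j\in(\psi_2-60^\circ,\psi_1]$. This interval is longer than $60^\circ$, so at least one pair is of this type. The interval lies in $(20^\circ,90^\circ)$, so each such pair contributes at least $33\sin20^\circ>11$ to $\hat n_\perp^\top v$. There are at most five pairs of the other types, and each has $\|B_j\omega_j\|\le2$. Therefore $\hat n_\perp^\top v\ge11-10=1$.

Finally, $\|v\|\le6\cdot33=198$. ∎

*Proof of Theorem 5.1(b).* Decreasing $\theta$ only strengthens the claim, so we assume $\theta\le2\alpha(1-\alpha)$. Take $\delta$ so small that $21\tau/\theta<\frac12$ and $8\sigma\le\theta$. Start from a point (5.6) with $\|q\|=\tau$. We prove by induction that every iterate satisfies (5.6) and

$$
R\delta\le\|q\|\le20\tau/\theta. \tag{5.8}
$$

The starting point does so by (5.7).

*Step 1: the step size.* Lemma 5.2 and $l\ge9$ show that the Newton direction is exact. Put $a=v-q$. The lemma gives

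$$
-q^\top a\ge\|q\|,\qquad\hat n_\perp^\top a\ge1,\qquad1\le\|a\|\le199 .
$$

For $\mu\in[0,1]$, the search arc is a segment on which (5.6) continues to hold. Along it,

$$
f=E+D^2\big(\tfrac12\|q+\mu a\|^2-\tau\mu+\tfrac12\tau\sigma\mu^2\big).
$$

The minimizing step $\mu_*$ satisfies

$$
\frac\tau{200^2}\ \le\ \mu_*=\frac{\tau-q^\top a}{\|a\|^2+\tau\sigma}\ \le\ \tau+\|q\|\ <\ \frac12. \tag{5.9}
$$

A step $\mu=r\mu_*$ attains the fraction $r(2-r)$ of the best decrease. If it is $\theta$-efficient, then $\theta/2\le r\le2-\theta/2$. Armijo backtracking gives $1-\alpha\le r<2(1-\alpha)$, so $r(2-r)\ge2\alpha(1-\alpha)$ and its step is $\theta$-efficient too. The new value of $q$ is

$$
q_+=\frac{q+\mu a}{1-\mu\sigma}.
$$

*Step 2: the oscillation persists.* Taking the component along $\hat n_\perp$, and using (5.9), (5.7) and the choice of $K$, we find

$$
\|q_+\|\ge\mu\,\hat n_\perp^\top a\ge\mu\ge\frac{\theta\tau}{8\cdot10^4}\ge R\delta .
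$$

*Step 3: the oscillation stays small.* Since $\mu\|a\|^2\le r(\tau-q^\top a)$,

$$
\|q+\mu a\|^2\le\|q\|^2+\mu\big(r\tau+(2-r)\,q^\top a\big)\le\|q\|^2+\mu\big(2\tau-\tfrac\theta2\|q\|\big). \tag{5.10}
$$

Suppose that $\|q\|\ge8\tau/\theta$. Because $\|q\|\le1$ and $8\sigma\le\theta$, the right side of (5.10) is at most

$$
\|q\|^2-\tfrac14\mu\theta\|q\|\le(1-2\mu\sigma)\|q\|^2\le(1-\mu\sigma)^2\|q\|^2 .
$$

Hence $\|q_+\|\le\|q\|$.

Suppose instead that $\|q\|<8\tau/\theta$. By (5.9), we have $\mu\le2(\tau+\|q\|)$, so the right side of (5.10) is at most $(\|q\|+2\tau)^2$. Since $1-\mu\sigma\ge\frac12$, we get $\|q_+\|\le20\tau/\theta$. This completes the induction.

*Step 4: the rate.* No step decreases $f$ more than $\mu_*$ does. Therefore

$$
\Delta_k-\Delta_{k+1}\le\frac{D^2}2\,\frac{(\tau-q^\top a)^2}{\|a\|^2}\le\frac{D^2}2(\tau+\|q\|)^2\le\frac{441}{\theta^2}\,\sigma\tau E .
$$

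We have $0<E\le\Delta_k$ and $\sigma\tau\le16K\delta^2$. This proves (5.1). ∎

### 5.3. Instance 3: The Boundary Index

Under the boundary index, a variable needs one iteration to leave the margin before it can enter the Newton system. We therefore use two oscillators that take turns.

**Model Description.** For $y\in\mathbb R$ and $\xi_1,\xi_2\ge0$, let

$$
\varphi(y,\xi_1,\xi_2)=\tfrac12(y+\xi_1-\xi_2)^2+\tfrac\delta2(\xi_1^2+\xi_2^2)+\delta(\xi_1+\xi_2).
$$

The objective is the sum of two copies of $\varphi$ in separate variables and the term $\frac\delta2\|u\|^2$, where $u\in\mathbb R^N$ and $u\ge0$. Its Hessian lies between $\frac\delta4I$ and $4I$. We set $L=\nu=4$ and $\delta=16/\kappa$.

Let $t$ be the power of $\frac12$ in $[8\delta,16\delta)$, and put

$$
Y=\frac t{1+(1-t)^2},\qquad\rho=\frac{t(Y-\delta)}4\in\Big(\frac{t^2}{16},\frac{t^2}4\Big).
$$

We take $\epsilon=t^2/16$. Any other margin is obtained by rescaling $x$ and $b$. Define four states of one copy by

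$$
P_0=(-Y,0,0),\quad P_1=(-(1-t)Y,\rho,0),\quad P_2=(Y,0,0),\quad P_3=((1-t)Y,0,\rho).
$$

Start one copy at $P_0$ and the other at $P_1$. Write $\chi=\delta^2\|u\|^2/(4t)$. Choose $u_0$ with equal positive entries so that $2(1-\alpha)\chi=(1+3\alpha)/2$. With $N=O(\delta^{-5})$, all entries of $u_0$ lie within the margin.

*Proof of Theorem 5.1(c).* At $P_0$, only $y$ is inactive, and the step of this copy is

$$
s(\mu)=\mu\,\big(Y,\ (Y-\delta)/4,\ 0\big).
$$

At $P_1$, both $y$ and $\xi_1$ are inactive, and their Newton target is $(1,-1)$. For $\mu\ge t$, the variable $\xi_1$ is clipped, and

$$
s(\mu)=\big(\mu\,[1+(1-t)Y],\ -\rho,\ 0\big).
$$

In both states $\partial_{\xi_2}f>0$, so $\xi_2$ stays at zero. The other two states are mirror images. Hence the step size $t$ sends $P_i$ to $P_{i+1}$, with indices modulo four.

As long as this step size is used, one copy has an even index and the other an odd index. In particular, $|\mathcal I|=3\le l$. The step in $u$ is $-\mu\delta u/4$. Uniformly for $\mu\in[t,1]$ and bounded $\chi$, the formulas above give

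$$
X(\mu)=\mu t\big(\tfrac12+\chi+O(t)\big),\qquad s(\mu)^\top Gs(\mu)=\mu^2\big(1+O(t)\big).
$$

The test (3.3) thus becomes

$$
\mu/t<1-\alpha+2(1-\alpha)\chi+O(t).
$$

While $\|u\|^2\ge\frac12\|u_0\|^2$, the right side lies between $1+\frac{1-\alpha}4+O(t)$ and $2-\frac{1-\alpha}2+O(t)$. For small $\delta$, backtracking therefore selects $t$.

By induction, for $k\le1/(32\delta^2)$,

$$
\|u_k\|^2=(1-t\delta/4)^{2k}\|u_0\|^2\ge\tfrac34\|u_0\|^2 .
$$

Initially $\frac\delta2\|u_0\|^2=2t\chi/\delta\ge4$, whereas the two copies of $\varphi$ contribute $O(t^2)$. It follows that $\Delta_k>\Delta_0/2$ throughout this range. ∎

### 5.4. Adaptive Margin and Strict Complementarity

We now prove the statement about the adaptive margin in Theorem 5.1. Instances 1 and 2 use the size of the margin only to make $u$ active.

Replace $u$ by $N^{-1/2}\sum_{i=1}^Nu_i$ with $u_i\ge0$, and add the term $\frac L2\sum_i(u_i-u/\sqrt N)^2$ to the objective. This only adds eigenvalues equal to $L$. If the $u_i$ start equal and are active, they remain equal and $u$ evolves as before. In Instance 1, the largest entry of $g_{\mathcal A}$ still belongs to $\zeta$, so (3.2) is unaffected.

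We have $w\ge\delta u/4$ in Instance 1, from the coordinates $u_i$. We have $w\ge\sigma u/L$ in Instance 2, from the coordinate $z$. Hence some $N=O(\kappa^2)$ ensures $u_i=u/\sqrt N\le\min\{\epsilon,w\}$ in every iteration. This completes the proof of Theorem 5.1. ∎

**Remark 5.3.** The minimizers of Instances 1 and 2 have zero multipliers, which is why (5.1) does not contradict the local theory of [2]. The iteration count does not depend on this degeneracy. Raise the lower bound of $u$ to a small $\underline u>0$. The minimizer then has $u=\underline u$, and $z=\underline u$ in Instance 2, with all other variables zero. Every finite bound has a positive multiplier there.

The search arcs are unchanged while $(1-\sigma)u_k\ge\underline u$, and the optimal value is $O(\underline u^2)$. For each $\mathrm{tol}\le\frac12$, a sufficiently small $\underline u$ thus gives a strictly complementary problem that requires $\Omega(\kappa^2\log(1/\mathrm{tol}))$ iterations.

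## 6. Conclusion

We have determined the worst-case effect of the projection metric in projected Newton-Krylov methods with the augmented index. For the same search direction, the number of iterations per digit is of order $\kappa$ with the consistent projection and of order $\kappa^2$ with the Euclidean one. The loss arises when the projection removes one part of a Newton step and keeps the part that was meant to compensate for it. Exact Newton solves, exact line searches and a different constant scaling $\nu\le L$ do not remove it.

Three questions remain open.

1. Our $O(\kappa)$ guarantee for PNKH-B requires $c$ and $\nu$ to be comparable to $L$. It deteriorates for the small shift used in [6], and we do not know whether the factor $L/c$ in Theorem 4.1(a) is necessary.
2. Our instances use a variable inside the margin to supply one of the two factors of $\kappa$. We have not determined the worst case when every variable estimated to be active lies exactly on its bound.
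3. For the boundary index, we have shown that the initial phase can last for order $\kappa^2$ iterations, but we have not found its exact dependence on $\epsilon$.

## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959).

[2] D. P. Bertsekas, *Projected Newton methods for optimization problems with simple constraints*, SIAM J. Control Optim., 20 (1982).

[3] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[4] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., 22 (1984).

[5] E. Haber, *Computational Methods in Geophysical Electromagnetics*, SIAM, 2015.

[6] K. Kan, S. Wu Fung and L. Ruthotto, *PNKH-B: A projected Newton-Krylov method for large-scale bound-constrained optimization*, arXiv:2005.13639, 2020.

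[7] H. Karimi, J. Nutini and M. Schmidt, *Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition*, ECML PKDD, 2016.

[8] D. Kim, S. Sra and I. S. Dhillon, *Tackling box-constrained optimization via a new projected quasi-Newton approach*, SIAM J. Sci. Comput., 32 (2010).

[9] J. D. Lee, Y. Sun and M. A. Saunders, *Proximal Newton-type methods for minimizing composite functions*, SIAM J. Optim., 24 (2014).

[10] C.-J. Lin and J. J. Moré, *Newton's method for large bound-constrained optimization problems*, SIAM J. Optim., 9 (1999).

[11] J. J. Moré and G. Toraldo, *On the solution of large quadratic programming problems with bound constraints*, SIAM J. Optim., 1 (1991).

[12] P. Wolfe, *On the convergence of gradient methods under constraint*, IBM J. Res. Develop., 16 (1972).

[13] H. Wu and Y. Xie, *A study on two-metric projection methods*, arXiv:2409.05321, 2024.

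[14] Y. Xie and S. J. Wright, *Complexity of a projected Newton-CG method for optimization with bounds*, arXiv:2103.15989, 2021.
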